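\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\mathop{\rm argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Learning under Nonstationary Mixing Processes:\\ A Proof without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hanneke and Yang showed that a bounded VC subgraph class can be learned from a
drifting $\beta$-mixing process, with an explicit sublinear bound on the
cumulative excess risk. We give a short, self-contained proof of their theorem,
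with the same learning method, hypotheses, and rate. The original argument
depends on chaining and on packing numbers to keep logarithmic factors out of
the rate. Ours uses neither. In their place is one recurrence for the Rademacher
average, obtained from the trapezoid rule, whose only combinatorial input is
Sauer's lemma.
\end{abstract}

\section{Introduction}

A learner watches a stream $Z_1,Z_2,\ldots$ of random observations. Before
$Z_t$ arrives it must commit to a function $f$ from a fixed class, and it then
pays $f(Z_t)$. In classification, for example, $Z_t$ is a labeled point and
$f(Z_t)$ indicates whether a given classifier errs on it. The learner's expected
total payment is compared with that of an oracle who knows the distribution of
each $Z_t$ and picks the best function for it.

Two lines of research treat this problem when the observations are not i.i.d.
One keeps stationarity and weakens independence to a mixing condition
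\citep{yu:94,karandikar:02}. The other keeps independence and lets the
distributions drift \citep{helmbold:94,barve:97,mohri:12}. Both departures are
allowed by \citet{kuznetsov:14} and by \citet{hanneke:19}, whose main theorem is
the subject of this note. Among later works, \citet{mazzetto:23} adapt to unknown
drift for independent data, taking a uniform convergence rate as a hypothesis,
and \citet{brock:26} obtain fast rates for mixing data under a Bernstein
condition.

The proof of \citet{hanneke:19} splits the excess risk into errors due to drift,
dependence, and estimation. Its depth lies in the third, where it needs uniform
convergence at rate $\sqrt{d/n}$ for $n$ points and pseudo-dimension $d$.
Sauer's lemma and a union bound lose a factor $\sqrt{\log n}$, which the theorem
cannot afford. The established remedy is to bound the packing numbers of the
class at every scale, and then to chain through a sequence of nets
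\citep{dudley:78,haussler:92,talagrand:94}; see \citet{alon:26} for a recent
account. Hanneke and Yang quote both steps. The simplified treatment of set
systems by \citet{csikos:20} also takes both: a recurrence in the sample size,
in the spirit of \citet{matousek:93}, gives the bound with the logarithm, and
packing and chaining then remove it.

Here we dispense with both steps. Let $R_n$ be the largest unnormalized
Rademacher average of a class of VC dimension at most $d$ on $n$ points. We show
directly that, for fixed $d$,
\[
R_n \le \frac12\sum_{j=1}^n \frac{R_j}{j} + O(n^{2/5}).
\]
The coefficient $\frac12$, which comes from the trapezoid rule, forces
$R_n=O(n^{1/2})$. The logarithm from Sauer's lemma enters only the lower-order
term, where it does no harm. No function is ever approximated by another, so
there are no nets to construct or count. We also replace the original case
analysis for the accumulated drift by a one-line count.

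To our knowledge this derivation of the $\sqrt{d/n}$ rate is new, but its
materials are familiar. Smoothing a maximum by log-sum-exp and changing one
coordinate at a time is standard for exponential weights \citep{cesa:06} and in
Lindeberg's method \citep{chatterjee:05}. Symmetrization goes back to
\citet{vapnik:71}, and the passage to level sets is used, for instance, by
\citet{baraud:16}. Replacing dependent observations by independent copies is the
idea behind the blocking lemma of \citet{eberlein:84} and \citet{yu:94}, and the
cost we pay for it is the one given by the coupling of \citet{berbee:79}. The
three-way split of the excess risk is that of Hanneke and Yang.

\subsection{Definitions and Summary of Main Result}

Let $\F$ be a class of measurable functions from a measurable space $\Z$ to
$[0,1]$. The \emph{VC dimension} of a nonempty set $A\subseteq\{0,1\}^n$ is the
largest size of a set $I$ of coordinates such that $A$ projects onto all of
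$\{0,1\}^I$. The \emph{pseudo-dimension} $d$ of $\F$ is the supremum of the VC
dimensions of the sets $\{(\ind[f(z_j)>w_j])_{j\le n}: f\in\F\}$, over all $n$,
all $z_j\in\Z$, and all $w_j\in\reals$. We assume $1\le d<\infty$. As in
\citet{hanneke:19}, the suprema and minimizers below are taken to be measurable.

Let $Z_1,Z_2,\ldots$ be $\Z$-valued random variables. Write $P_t$ for the law of
$Z_t$, and $P_tf=\int f\,{\rm d}P_t$. Put $\Delta_1=0$, and for $t\ge2$ let
$\Delta_t$ be an upper bound on $\sup_{f\in\F}|P_tf-P_{t-1}f|$. The mixing
coefficients are
\[
\beta_k=\sup\,\frac12\sum_{i,j}\bigl|\P(B_i\cap C_j)-\P(B_i)\P(C_j)\bigr|,
\]
where the supremum runs over $\ell\ge1$ and finite partitions
$\{B_i\}\subseteq\sigma(Z_s:s\le\ell)$ and
$\{C_j\}\subseteq\sigma(Z_s:s\ge\ell+k)$. The hypotheses are that, for some
$\alpha\in[0,1)$ and $r>0$,
\begin{equation}
\label{eqn:hyp}
\sum_{t=1}^T\Delta_t=O(T^\alpha)
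\qquad\text{and}\qquad
\beta_k=O(k^{-r}).
\end{equation}
The learner picks $\hat f_1\in\F$ arbitrarily. For $t\ge2$ it sets
\[
m_t=\left\lceil (t-1)^{(1-\alpha)\frac{3+2r}{3+3r}}\right\rceil,\qquad
k_t=\left\lceil (t-1)^{(1-\alpha)\frac{1}{1+r}}\right\rceil,\qquad
n_t=\lfloor m_t/k_t\rfloor,
\]
so that $1\le k_t\le m_t\le t-1$, and it predicts with\footnote{Ties may be
broken by any rule depending on $Z_1,\ldots,Z_{t-k_t}$. If the average is
minimized only to within $\eta_t$, the proof is unchanged except that $\eta_t$
is added to the right side of \eqref{eqn:round}.}
\[
\hat f_t\in\argmin_{f\in\F}\ \frac1{n_t}\sum_{s=1}^{n_t}f(Z_{t-sk_t}).
\]

\begin{theorem}[\citealp{hanneke:19}]
\label{thm:main}
Under \eqref{eqn:hyp},
\[
\sum_{t=1}^T\E\bigl[\hat f_t(Z_t)\bigr]-\sum_{t=1}^T\inf_{f\in\F}\E[f(Z_t)]
=O\!\left(T^{\frac{3+(2+\alpha)r}{3+3r}}\right).
\]
\end{theorem}

The proof occupies Section~\ref{sec:proof}. Section~\ref{sec:product} reads off
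the finite-sample bounds for independent data, and Section~\ref{sec:discussion}
notes that other choices of $m_t$ and $k_t$ give a smaller exponent.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We use two textbook facts, whose short proofs are recalled in
Appendix~\ref{app:facts}. The first is Sauer's lemma \citep{vapnik:71,sauer:72}:
if $A\subseteq\{0,1\}^n$ has VC dimension at most $d$ and $n\ge d$, then
\begin{equation}
\label{eqn:sauer}
|A|\le(en/d)^d.
\end{equation}
The second restates the definition of $\beta_k$ for functions: if $s>k$,
$Y=(Z_1,\ldots,Z_{s-k})$, and $Z'\sim P_s$ is independent of $Y$, then every
measurable $g$ with values in $[0,1]$ satisfies
\begin{equation}
\label{eqn:swap}
\bigl|\E\,g(Y,Z_s)-\E\,g(Y,Z')\bigr|\le\beta_k.
\end{equation}

Let $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$ be uniform on $\{-1,1\}^n$,
independently of everything else. Define $R_n$ as the largest value of
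$\E\max_{a\in A}\ip{\epsilon}{a}$ over nonempty $A\subseteq\{0,1\}^n$ of VC
dimension at most $d$. Clearly $0\le R_n\le n$. The new step is the proof of the
following bound.

\begin{lemma}
\label{lem:rad}
For every $n\ge1$, $R_n\le25\sqrt{dn}$.
\end{lemma}

\begin{proof}
We may assume $n>d$. Let $A$ attain $R_n$, and for $x\in\reals^n$ put
$L(x)=\ln\sum_{a\in A}e^{\ip{x}{a}}$. The gradient of $L$ is a weighted average
of the elements of $A$, so
\begin{equation}
\label{eqn:sandwich}
\ip{x}{\nabla L(x)}\le\max_{a\in A}\ip{x}{a}\le L(x).
\end{equation}
Also, $p=\partial_iL$ lies in $[0,1]$ and satisfies $\partial_ip=p(1-p)$, so
$|\partial_i^3L|=|p(1-p)(1-2p)|\le\frac14$.

Fix $\lambda>0$. For $I\subseteq\{1,\ldots,n\}$, let $x_I$ agree with
$\lambda\epsilon$ on $I$ and vanish elsewhere. The trapezoid rule says that
$h(b)-h(0)\le\frac b2(h'(0)+h'(b))+\frac{|b|^3}{12}\sup|h'''|$ for smooth $h$
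and real $b$. Along a coordinate $i\in I$, it gives
\[
L(x_I)-L(x_{I\setminus\{i\}})
\le\frac{\lambda\epsilon_i}{2}\,\partial_iL(x_{I\setminus\{i\}})
+\frac{\lambda\epsilon_i}{2}\,\partial_iL(x_I)+\frac{\lambda^3}{48}.
\]
The first term on the right has mean zero, because $x_{I\setminus\{i\}}$ is
independent of $\epsilon_i$. The second terms sum over $i\in I$ to
$\frac12\ip{x_I}{\nabla L(x_I)}$. By \eqref{eqn:sandwich} this sum has mean at
most $\frac\lambda2R_{|I|}$, since projecting $A$ onto $I$ cannot raise its VC
dimension. Hence every nonempty $I$ contains an $i$ with
\[
\E L(x_I)-\E L(x_{I\setminus\{i\}})
\le\frac\lambda2\cdot\frac{R_{|I|}}{|I|}+\frac{\lambda^3}{48}.
\]
Start from $I=\{1,\ldots,n\}$, where $\E L(x_I)\ge\lambda R_n$ by
\eqref{eqn:sandwich}, and delete such coordinates until $I=\emptyset$, where
$L(x_I)=\ln|A|$. With $S_n=\sum_{j=1}^nR_j/j$, the result is
\[
R_n\le\frac{S_n}2+\frac{\ln|A|}{\lambda}+\frac{n\lambda^2}{48}.
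\]
By \eqref{eqn:sauer}, $\ln|A|\le d\ln(en/d)\le10d\,(n/d)^{1/10}$. Taking
$\lambda=5(d/n)^{3/10}$, we obtain
\begin{equation}
\label{eqn:rec}
R_n\le\tfrac12S_n+3d^{3/5}n^{2/5}\qquad\text{for all }n>d.
\end{equation}

To solve this recurrence, substitute $R_n=n(S_n-S_{n-1})$ to get
$(1-\frac1{2n})S_n\le S_{n-1}+3(d/n)^{3/5}$. Since
$1-\frac1{2n}\ge\sqrt{(n-1)/n}$ and $n-1\ge n/2$, it follows that
\[
\frac{S_n}{\sqrt n}\le\frac{S_{n-1}}{\sqrt{n-1}}+3\sqrt2\,d^{3/5}n^{-11/10}.
\]
Now $S_d\le d$ and $\sum_{j>d}j^{-11/10}\le10d^{-1/10}$, so
$S_n\le(1+30\sqrt2)\sqrt{dn}\le44\sqrt{dn}$. Then \eqref{eqn:rec} gives
$R_n\le(22+3)\sqrt{dn}$.
\end{proof}

The next lemma passes from binary vectors and random signs to the class $\F$ and
the dependent data.

\begin{lemma}
\label{lem:dev}
If consecutive times among $s_1<\cdots<s_n$ differ by at least $k$, then
\[
\E\sup_{f\in\F}\sum_{j=1}^n\bigl(P_{s_j}f-f(Z_{s_j})\bigr)\le2R_n+n\beta_k.
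\]
\end{lemma}

\begin{proof}
Let $X_j,X_j'\sim P_{s_j}$, for $j\le n$, be independent of each other and of
the data. Replace $Z_{s_j}$ by $X_j$ in the supremum, for $j=n,n-1,\ldots,1$ in
turn. At step $j$ the supremum has the form $G-g$, where $G$ is the same
supremum with the term $-f(Z_{s_j})$ left out, and $0\le g\le1$. The replacement
does not affect $G$. For $j\ge2$ it changes $\E g$ by at most $\beta_k$, by
\eqref{eqn:swap} with $X_{j+1},\ldots,X_n$ held fixed; for $j=1$ it does not
change $\E g$. So, at a cost of at most $n\beta_k$, we are left with
\[
\E\sup_{f}\sum_j\bigl(P_{s_j}f-f(X_j)\bigr)
\le\E\sup_f\sum_j\epsilon_j\bigl(f(X_j')-f(X_j)\bigr)
\le2\,\E\sup_f\sum_j\epsilon_jf(X_j),
\]
where the first step is Jensen's inequality followed by exchanging $X_j$ and
$X_j'$ whenever $\epsilon_j=-1$. Finally, since
$f(z)=\int_0^1\ind[f(z)>w]\,{\rm d}w$,
\[
\E\sup_f\sum_j\epsilon_jf(X_j)
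\le\int_0^1\E\sup_f\sum_j\epsilon_j\ind[f(X_j)>w]\,{\rm d}w\le R_n,
\]
because for fixed $w$ and $X_1,\ldots,X_n$ the vectors
$(\ind[f(X_j)>w])_{j\le n}$ form a set of VC dimension at most $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t\ge2$, and write
\[
\hat Pf=\frac1{n_t}\sum_{s=1}^{n_t}f(Z_{t-sk_t}),\qquad
\bar Pf=\frac1{n_t}\sum_{s=1}^{n_t}P_{t-sk_t}f,\qquad
D_t=\sum_{q=t-m_t+1}^{t}\Delta_q.
\]
The triangle inequality gives $|\bar Pf-P_tf|\le D_t$ on $\F$. Since $\hat f_t$
minimizes $\hat P$, every fixed $f\in\F$ satisfies
\[
P_t\hat f_t\le\bar P\hat f_t+D_t
\le\hat Pf+\sup_{h\in\F}(\bar Ph-\hat Ph)+D_t.
\]
Take expectations. On the left,
$\E[P_t\hat f_t]\ge\E[\hat f_t(Z_t)]-\beta_{k_t}$ by \eqref{eqn:swap}. On the
right, $\E[\hat Pf]=\bar Pf\le P_tf+D_t$, and the two lemmas bound the supremum.
Thus
\begin{equation}
\label{eqn:round}
\E\bigl[\hat f_t(Z_t)\bigr]-\inf_{f\in\F}P_tf
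\le50\sqrt{d/n_t}+2\beta_{k_t}+2D_t.
\end{equation}

Let $\theta=\frac{(1-\alpha)r}{3+3r}\in(0,\frac13)$. Then
$n_t\asymp t^{2\theta}$, $\beta_{k_t}=O(t^{-3\theta})$, and
$m_t\asymp t^{1-\alpha-\theta}$. The first two terms on the right of
\eqref{eqn:round} are therefore $O(t^{-\theta})$, and they sum over $t\le T$ to
$O(T^{1-\theta})$. As $m_t$ is nondecreasing, $\Delta_q$ occurs in $D_t$ for
$t\le T$ only if $q\le t<q+m_T$, so
\[
\sum_{t=2}^TD_t\le m_T\sum_{q=1}^T\Delta_q=O(T^{1-\theta}).
\]
The first round contributes at most $1$, and
$1-\theta=\frac{3+(2+\alpha)r}{3+3r}$.
\end{proof}

\section{Product Processes}
\label{sec:product}

The derivation of \eqref{eqn:round} applies to any deterministic integers
$1\le k_t\le m_t\le t-1$, and its constants are universal. It therefore also
yields the other two theorems of \citet{hanneke:19}. For independent data
$\beta_1=0$, so with $k_t=1$ the excess risk in round $t$ is at most
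$50\sqrt{d/m_t}+2D_t$. Choosing $m_t$ to minimize $\sqrt{d/m_t}+D_t$ and summing
over $t$ gives their Theorem~2.

Suppose in addition that $\Delta_t\le\gamma$ for all $t$, where $0<\gamma<1$,
and use the fixed window $m=\lceil d^{1/3}\gamma^{-2/3}\rceil$. Each round $t>m$
then costs at most $54(d\gamma)^{1/3}$, and the earlier rounds cost at most $m$
in all. For $T>1/\gamma$ the cumulative excess risk is at most
$56(d\gamma)^{1/3}T$, which is their Theorem~3.

\section{Discussion and Open Problems}
\label{sec:discussion}

Dependence costs $2\beta_{k_t}$ in \eqref{eqn:round}, whereas it costs
$n_t\beta_{k_t}$ in the original analysis. The learner can therefore afford to
sample more densely. Put $\theta'=\frac{(1-\alpha)r}{1+3r}$, and take
\[
m_t=\bigl\lceil(t-1)^{1-\alpha-\theta'}\bigr\rceil,\qquad
k_t=\bigl\lceil(t-1)^{\theta'/r}\bigr\rceil.
\]
Then $n_t\asymp t^{2\theta'}$ and $\beta_{k_t}=O(t^{-\theta'})$, so the same
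summation bounds the cumulative excess risk by
\[
O\bigl(T^{1-\theta'}\bigr)=O\!\left(T^{\frac{1+(2+\alpha)r}{1+3r}}\right).
\]
This exponent is smaller than the one in Theorem~\ref{thm:main} for all $\alpha$
and $r$. Hanneke and Yang ask whether the rate $O(T^{\frac{3+r}{3+2r}})$, known
for stationary processes, can be achieved whenever $\alpha=0$. Since
$\frac{1+2r}{1+3r}\le\frac{3+r}{3+2r}$ exactly when $r\le2$, the retuned learner
achieves it in that range. We do not address $r>2$, and we prove no lower bound
on the minimax rate under \eqref{eqn:hyp}.

\appendix

\section{Proofs of the Two Standard Facts}
\label{app:facts}

\begin{proof}[Proof of \eqref{eqn:sauer}]
We show by induction that $|A|\le\sum_{i\le d}\binom ni$ for all $n,d\ge0$. If
$n=0$ or $d=0$, then $|A|\le1$. Otherwise, let $A'$ be the projection of $A$
onto the first $n-1$ coordinates, and let $A''\subseteq A'$ consist of the
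vectors having both extensions in $A$. Then $|A|=|A'|+|A''|$, the set $A'$ has
VC dimension at most $d$, and $A''$ is empty or has VC dimension at most $d-1$.
Pascal's identity completes the induction. For $n\ge d\ge1$, we have
$(d/n)^d\sum_{i\le d}\binom ni\le(1+d/n)^n\le e^d$.
\end{proof}

\begin{proof}[Proof of \eqref{eqn:swap}]
Let $\nu$ be the law of $(Y,Z_s)$ minus the law of $(Y,Z')$. A finite union $U$
of measurable rectangles is a union of cells in a product of two finite
partitions. Since $\nu$ has total mass zero,
$|\nu(U)|\le\frac12\sum_{\text{cells }Q}|\nu(Q)|\le\beta_k$. This bound is
preserved under monotone limits of sets, so by the monotone class theorem it
holds for all measurable $U$. Apply it to $U=\{g>w\}$ and integrate over
$w\in[0,1]$.
\end{proof}

\end{document}
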